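# Moment Lyapunov Exponents and the Optimal Rates of Quasi-Stochastic Approximation in Two Timescales

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-stochastic approximation (QSA) replaces the noise in stochastic approximation by a deterministic probing signal. In a single timescale this can lower the mean squared error (MSE) from the order of the gain $a_k$ to $a_k^2$, and to almost $n^{-4}$ with averaging. This paper determines how much of the improvement remains when a fast variable simulates a Markov chain and the algorithm must find the root defined by that chain.

The chain is a smooth discrete-time recursion with $p$ parameters, a bounded output and a negative Lyapunov exponent. The mean flow is strongly stable. The probing signal may be tailored to the recursion, but it uses neither the parameter value nor feedback.

The answer is governed by the order $q$ at which the moments of the sensitivity process stop decaying. Up to an arbitrarily small loss in the exponent, the best MSE that can be guaranteed is $a_k^{1+q/(p+q)}$ for the usual gains (provided $q>1$), and $n^{-\max(1+q/p,\,2q/p)}$ for arbitrary gains. For linear recursions with parameter-free multiplicative noise the second exponent becomes $1+2q/p$. Deterministic signals attain these rates, and in the worst case randomized signals do no better. The upper bounds are existence results: the cost of computing the signal is not counted.

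## 1 Introduction

Stochastic approximation (SA) [25] locates a root of a vector field that is available only through noisy samples. With gain $a_k$ its MSE is typically of order $a_k$, and averaging brings this to order $1/n$ after $n$ steps.

Noise that is generated by the user can be replaced by a deterministic probing signal, which gives QSA. For smooth single timescale algorithms in continuous time the MSE is then of the order of the squared gain. Lauand and Meyn [17] showed that Polyak–Ruppert averaging gives rates arbitrarily close to $n^{-4}$.

In [18] they extended the squared-gain bound to *mixed-gain* algorithms, where a slow variable with vanishing gain is coupled to a fast variable with fixed gain. Their main tool is a negative Lyapunov exponent for the fast variable. One motivation is policy gradient methods, where the fast variable is the state of the controlled system. In discrete time, with $\theta_0=0$ and $\Lambda_0=0$, such an algorithm reads

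$$
\Lambda_k=H(\sigma(\theta_{k-1}),\Lambda_{k-1},\xi_k),\qquad
\theta_k=\theta_{k-1}+a_k\,g(\theta_{k-1},\Lambda_k).\tag{1}
$$

A fixed fast gain $\beta$ corresponds to $H=\lambda+\beta h$. The map $\sigma$ takes values in $[-1,1]^p$. It collects whatever is not known in advance about the fast dynamics, such as policy parameters and model coefficients.

The limit in [18] is defined by the probing signal, and changes with it. When the fast variable simulates a random system, the root of interest $\theta^*$ is the one defined by independent inputs, and sinusoids can miss it. For example, let $\Lambda_k=\frac12\Lambda_{k-1}+\cos(2\pi\xi_k)$. The steady-state mean of $\Lambda_k^2$ is $2/3$ for independent uniform inputs. For $\xi_k=k\omega$ with $\omega$ irrational it is $2/(5-4\cos2\pi\omega)$, which is never $2/3$.

This paper asks how quickly a signal chosen in advance can drive (1) to $\theta^*$. Two settings are considered.

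**1. Standard gain.** The recursion is (1), with $a_k=k^{-\rho}$ and $0<\rho<1$.

**2. General gains.** For a horizon $n$, the slow update is replaced by

$$
\theta_k=\sum_{j\le k}a_{kj}\,g(\theta_{j-1},\Lambda_j),\qquad 1\le k\le n,\tag{2}
$$

with arbitrary real $a_{kj}$. This includes averaging, momentum, extrapolation and batching.

A negative Lyapunov exponent says that the sensitivity $\partial\Lambda_k/\partial\Lambda_0$ typically decays. It allows rare bursts of expansion, so that the moments of the sensitivity may decay only up to some order $q$. This number determines the rates.

**Contributions.** The results assume smooth dynamics with a bounded output, a negative Lyapunov exponent and a strongly stable mean flow, as stated in (A1)–(A3). Exponents are sharp up to an arbitrarily small loss, in the worst case for given $p$ and $q$.

(i) For the standard gain and $q>1$, a deterministic signal achieves MSE $a_k^{1+q/(p+q)}$ (Theorem 2.1). This lies between the rate $a_k$ of SA and the rate $a_k^2$ of QSA.

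(ii) With general gains, a deterministic design achieves MSE $n^{-\max(1+q/p,\,2q/p)}$ (Theorem 2.2).

(iii) Neither exponent can be improved by any deterministic or randomized design without feedback (Theorem 2.3). Hence rates approaching $n^{-4}$ can be guaranteed exactly when $q\ge2p$. Rates approaching $a_k^2$ with the standard gain can be guaranteed exactly when $q=\infty$.

(iv) The obstruction arises for every bounded multiplicative noise with $0<q<\infty$, in a linear recursion with polynomial forcing (Theorem 2.4). There the optimal exponent for general gains is $1+2q/p$, and Polyak–Ruppert averaging cannot reach even $n^{-2}$.

For fixed finite $q$, all of these exponents tend to the Monte Carlo value $1$ as $p\to\infty$.

**Literature Survey.** Deterministic sequences were used in SA in [16]. Reusing fixed inputs across policy parameters is the idea of PEGASUS [22].

Driving a Markov chain with deterministic inputs is called Markov chain quasi-Monte Carlo. Consistency is established in [24, 5], and inputs with almost the Monte Carlo rate exist for uniformly ergodic chains [8]. Faster rates are known under the strong assumptions of [4] and under an "anywhere-to-anywhere" condition on the update [7]. They are also known, up to a bias term, for strongly contracting Langevin chains [20]. See [23] for a recent survey. I know of no earlier result that relates the optimal rate to a moment Lyapunov exponent. Methods that choose inputs from the observed state [19, 10, 9] lie outside the lower bounds given here.

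Contraction on average is studied in [11, 6]. In the linear case $q$ is the tail index of Kesten [15], and moment Lyapunov exponents are treated in [3].

The upper bounds adapt the self-balancing walk of [2]. Sampling from a linearly tilted density also appears in [12], and the trade-off between balanced features and unbalanced residuals appears in [13]. The partial coloring theorem of [21] is used for general gains. The rank argument behind Theorem 2.4 is related to [1, 14].

**Organization.** Section 2 contains the assumptions, the main results and the estimates on the fast variable. Section 3 presents examples, and Section 4 concludes. The remaining proofs are in the Appendix.

## 2 Optimal Probing in Two Timescales

### 2.1 Assumptions

Let $\mathsf Z=[-1,1]^p$. A *simulator* consists of a probability space $(\mathsf U,\nu)$, a measurable map $H:\mathsf Z\times\mathbb R^m\times\mathsf U\to\mathbb R^m$, and a vector-valued output $c$ on $\mathsf Z\times\mathbb R^m$. For $z\in\mathsf Z$, the frozen recursion and its *sensitivity process* are

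$$
\Lambda^z_k=H(z,\Lambda^z_{k-1},\xi_k),\qquad
\mathcal S^z_k(\lambda)=\frac{\partial\Lambda^z_k}{\partial\Lambda^z_0}\Big|_{\Lambda^z_0=\lambda}.\tag{3}
$$

The initial state is zero unless stated otherwise. Write $\mathsf E_\nu$ for expectation when the inputs are independent with law $\nu$.

**(A1)** The maps $H$ and $c$ are $C^\infty$ in $(z,\lambda)$. Their derivatives of each positive order are bounded uniformly in $(z,\lambda,u)$. The output $c$ is bounded, and $\mathsf E_\nu\|H(0,0,\xi_1)\|<\infty$.

**(A2)** The Lyapunov exponent is negative, possibly $-\infty$:

$$
\mathcal L_\Lambda:=\lim_{k\to\infty}\frac1k\,\mathsf E_\nu\log\sup_{z,\lambda}\|\mathcal S^z_k(\lambda)\|<0 .
$$

No regularity in $u$ is required, and individual steps may expand. The *moment Lyapunov exponent* and the *moment index* are

$$
\mathcal L(s):=\lim_{k\to\infty}\frac1k\log\sup_{z,\lambda}\mathsf E_\nu\|\mathcal S^z_k(\lambda)\|^s,\qquad
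q:=\sup\{s>0:\mathcal L(s)<0\}.\tag{4}
$$

Both limits exist by subadditivity. The proof of Lemma 2.5 shows that $q>0$, and Jensen's inequality gives $\mathcal L(s)<0$ for $0<s<q$. If $q=\infty$, then $q/(p+q)$ is read as $1$.

By Lemma 2.5 the steady-state output $\bar c(z)=\lim_k\mathsf E_\nu c(z,\Lambda^z_k)$ exists. A *problem* is a triple of functions $(g_0,G,\sigma)$ of $\theta\in\mathbb R^d$, with $\sigma$ taking values in $\mathsf Z$. It defines

$$
g(\theta,\lambda)=g_0(\theta)+G(\theta)\,c(\sigma(\theta),\lambda),\qquad
\bar g(\theta)=g_0(\theta)+G(\theta)\,\bar c(\sigma(\theta)).\tag{5}
$$

Fix a constant $B\ge1$.

**(A3)** The functions $g_0,G,\sigma$ are $B$-Lipschitz, and $\|G\|\le B$. There is $\theta^*$ with $\|\theta^*\|\le B$ such that, for all $\theta$,

$$
\|\bar g(\theta)\|\le B\|\theta-\theta^*\|,\qquad
\langle\bar g(\theta),\theta-\theta^*\rangle\le-\|\theta-\theta^*\|^2/B .
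$$

Expanding the square gives

$$
\|\theta+a\bar g(\theta)-\theta^*\|\le\Big(1-\frac a{2B}\Big)\|\theta-\theta^*\|,\qquad 0\le a\le B^{-3}.\tag{6}
$$

A *design* is a choice of the inputs and, in (2), of the gains. It may be random and may depend on the simulator and on $B$. It may not depend on the problem or on the iterates. With the standard gain a design is one infinite sequence. With general gains a different design may be used at each horizon. The worst-case MSE of a design is

$$
\mathcal R_n:=\sup\{\mathsf E\|\theta_n-\theta^*\|^2:\ \text{problems satisfying (A3)}\}.
$$

Constants $C$ may depend on the simulator, on $B$ and on fixed exponents. They never depend on the problem or on time.

### 2.2 Main Results

**Theorem 2.1 (Standard Gain).** *Suppose (A1) and (A2) hold with $q>1$, and fix $\rho\in(0,1)$. For each $\alpha<1+q/(p+q)$ there is a deterministic probing sequence such that $\mathcal R_k\le Ca_k^{\alpha}$ for all $k\ge1$.*

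General gains allow a design to sample rare bursts often and give them small weight. This improves the exponent.

**Theorem 2.2 (General Gains).** *Suppose (A1) and (A2) hold. For each $\alpha<\max(1+q/p,\,2q/p)$ there are deterministic designs with nonnegative gains such that $\mathcal R_n\le Cn^{-\alpha}$ for all $n\ge1$. If $\partial_\lambda H$ depends only on $u$, the same holds for each $\alpha<1+2q/p$.*

The next theorem shows that the two general exponents are sharp, even if the constant is allowed to depend on the problem.

**Theorem 2.3 (Optimality).** *Fix $p\ge1$ and $0<q_0<\infty$. In each case below there is a simulator with $\mathsf U$ finite, satisfying (A1), (A2) and $q\ge q_0$, that has the stated property.*

*(i) Let $\alpha>1+q_0/(p+q_0)$. For every standard gain and every design, some fixed problem satisfying (A3) has*
$$\limsup_{k\to\infty}a_k^{-\alpha}\,\mathsf E\|\theta_k-\theta^*\|^2=\infty .$$

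*(ii) Let $\alpha>\max(1+q_0/p,\,2q_0/p)$. For every sequence of designs with general gains, some fixed problem satisfying (A3) has*
$$\limsup_{n\to\infty}n^{\alpha}\,\mathsf E\|\theta_n-\theta^*\|^2=\infty .$$

Multiplicative noise alone creates the obstruction. Let $A$ be a bounded random $m\times m$ matrix, and let $v$ be uniform on $[0,1]$ and independent of $A$. For coordinate vectors $\mathsf e,\mathsf e'$, consider the simulator

$$
H(z,\lambda,(A,v))=A\lambda+(z_1v+\dots+z_pv^p)\,\mathsf e,\qquad
c(z,\lambda)=e^{\mathrm i\langle\mathsf e',\lambda\rangle}\in\mathbb C=\mathbb R^2 .\tag{7}
$$

It satisfies (A1), and both $\mathcal L_\Lambda$ and $q$ depend only on the law of $A$. For fixed $\kappa\in[0,1)$, let $\theta^{\rm PR}_n$ be the average of $\theta_k$ over $\lfloor\kappa n\rfloor<k\le n$, and let $\mathcal R^{\rm PR}_n$ be its worst-case MSE.

**Theorem 2.4 (Linear Dynamics).** *Suppose the law of $A$ has $\mathcal L_\Lambda<0$ and $q<\infty$. For each $p\ge1$ there are $\mathsf e,\mathsf e'$ such that every design for (7) satisfies the following.*

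*(i) With the standard gain, $\limsup_k a_k^{-\alpha}\mathcal R_k=\infty$ for all $\alpha>1+q/(p+q)$.*

*(ii) With the standard gain, $\limsup_n n^{\alpha}\mathcal R^{\rm PR}_n=\infty$ for all $\alpha>1+q/(p+q)$.*

*(iii) With general gains, $\limsup_n n^{\alpha}\mathcal R_n=\infty$ for all $\alpha>1+2q/p$.*

The lower bounds use only problems in which $\sigma$ is an unknown constant. The upper bounds allow full coupling between the two timescales.

### 2.3 Lyapunov exponents and local approximation

Assume (A1) and (A2) throughout this subsection. The Lyapunov exponent limits the memory of the fast variable, while the moment index controls its dependence on $z$. A *word* is a string of $M$ inputs.

**Lemma 2.5.** *There are $\delta,\delta',h_0>0$ such that the following hold.*

*(i) The limit $\bar c(z)$ exists, and $\|\mathsf E_\nu c(z,\Lambda^z_k)-\bar c(z)\|\le Ce^{-\delta'k}$.*

*(ii) For large $M$ there is a set of* good *words, of probability at least $1-e^{-\delta'M}$, with the following properties. Run $\Lambda_k=H(z_k,\Lambda_{k-1},\xi_k)$ on a good word, with any parameters $z_k$ that lie within $h_0$ of each other. Then $\Lambda_0\mapsto\Lambda_M$ is $e^{-3\delta M}$-Lipschitz and sends $0$ to a point of norm at most $e^{\delta M}$. Each map $\Lambda_0\mapsto\Lambda_k$ with $k\le M$ is $e^{\delta M}$-Lipschitz.*

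*Proof.* By (A2) and monotone convergence there are $t$ and $\eta>0$ such that $L=\eta+\sup_{z,\lambda}\|\mathcal S^z_t(\lambda)\|$ has $\mathsf E_\nu\log L<0$. Since $\log L$ is bounded, $\varkappa:=\mathsf E_\nu L^{s_0}<1$ for some $s_0\in(0,1]$. In particular $q\ge s_0$.

Cut the inputs into groups of $t$, and let $L_j$ be the value of $L$ on group $j$. If $h_0$ is small, (A1) shows that $L_j$ is a Lipschitz constant for the map defined by this group. That map moves the origin by at most $\zeta_j=C\sum_i(1+\|H(0,0,\xi_i)\|)$, where the sum is over the group.

By independence, $L_1\cdots L_j$ has $s_0$th moment $\varkappa^j$, and $\sum_{i\le j}\zeta_iL_{i+1}\cdots L_j$ has bounded $s_0$th moment. An incomplete group contributes a constant factor and one more integrable term. Choose $\delta$ with $3\delta s_0t<\log(1/\varkappa)$. Markov's inequality and a union bound then give (ii).

For (i), start two frozen trajectories at $0$ and at $H(z,0,\xi_0)$, and give them the same inputs. At time $k$ they have the laws of $\Lambda^z_k$ and $\Lambda^z_{k+1}$. Their distance has $s_0$th moment at most $C\varkappa^{k/t}$. The output is bounded and Lipschitz, hence $s_0$-Hölder, and summing over $k$ proves (i). ∎

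One consequence will be used twice. Suppose all words are good and the parameters vary by at most $h_0$ within each word. Then the bound $\|\Lambda\|\le2e^{\delta M}$ passes from one word boundary to the next. Replacing such a state by $0$ changes the states during the second word that follows by at most $2e^{-\delta M}$. Call this the *forgetting property*.

**Lemma 2.6.** *Fix $0<s<q$. For each $z\in\mathsf Z$ and $n\ge1$ there is a function $W_z\ge1$ of $\xi_1,\dots,\xi_n$ with $\mathsf E_\nu W_z^s\le Cn$. Whenever $hW_z\le1$ and $k\le n$, the following hold.*

*(i) A trajectory from $0$ whose parameters all lie within $h$ of $z$ satisfies $\|\Lambda_k-\Lambda^z_k\|\le ChW_z$.*

*(ii) If $\|z'-z\|\le h$, the derivatives of order $r\ge1$ of $\Lambda^{z'}_k$ with respect to $z'$ are bounded by $C_r(nW_z)^r$.*

*If $\partial_\lambda H$ depends only on $u$, then $W_z$ does not depend on $z$.*

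*Proof.* Choose $t$ and $\eta>0$ with $\sup_{z,\lambda}\mathsf E_\nu(\eta+\|\mathcal S^z_t(\lambda)\|)^s=\varkappa<1$. Cut the inputs into groups of $t$. Let $L_j$ be $\eta$ plus the norm of the Jacobian of group $j$ along $\Lambda^z$. Define

$$
V_0=1,\qquad V_j=L_jV_{j-1}+1,\qquad W_z=K\max_{j\le n/t}V_j .
$$

The conditional $s$th moment of $L_j$ given the earlier groups is at most $\varkappa$. Hence $\sup_j\mathsf E_\nu V_j^s\le C$, by Minkowski's inequality if $s\ge1$ and by subadditivity of $x^s$ otherwise. This gives the moment bound. The final assertion of the lemma is clear from the definition.

By (A1) there is $\eta'>0$ such that the Jacobian of group $j$ has norm at most $L_j$ whenever its parameters and initial state are within $\eta'$ of $z$ and $\Lambda^z_{(j-1)t}$. Changing the parameters by $h$ moves the final state of a group by at most $C_1h$. Take $K=\max(1,(1+C_1)/\eta')$. Induction gives

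$$
\|\Lambda_{jt}-\Lambda^z_{jt}\|\le C_1hV_j\le\eta',
$$

which is (i) at multiples of $t$.

Let $D^r_j$ be the norm of the $r$th derivative of $\Lambda^{z'}_{jt}$. We claim that $D^r_j\le C_rV_j(nW_z)^{r-1}$. For $r=1$ this follows from $D^1_j\le L_jD^1_{j-1}+C$.

For $r\ge2$, apply Faà di Bruno's formula and induction on $r$. One term is bounded by $L_jD^r_{j-1}$. Every other term is a product of $l\ge2$ lower derivatives of $(z',\Lambda^{z'}_{(j-1)t})$, and is at most

$$
CV_{j-1}^{\,l}(nW_z)^{r-l}\le CV_{j-1}(nW_z)^{r-1}/n .
$$

Since $V_j\ge L_jV_{j-1}\ge\eta V_{j-1}$, the ratio $D^r_j/V_j$ grows by at most $C(nW_z)^{r-1}/n$ per group. This proves the claim, and (ii) at multiples of $t$. Intermediate times follow from (A1) and the chain rule. ∎

Let $\mathsf P$ be the law of a pair of independent words, each conditioned to be good. Feed such a pair to the frozen recursion and put

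$$
F_z=\frac1M\sum_{k=M+1}^{2M}c(z,\Lambda^z_k).\qquad\text{By Lemma 2.5,}\quad\|\mathsf P(F_z)-\bar c(z)\|\le Ce^{-\delta'M}.\tag{8}
$$

From now on $W_z$ refers to $n=2M$. Conditioning on good words at most doubles its moments. In the upper bounds we write $c$ as a scalar. For a vector output, pool the functions constructed for its coordinates.

**Proposition 2.7.** *Fix $0<s<q$. Let $h$ be small and $M$ of order $\log^2(1/h)$. Partition $\mathsf Z$ into $O(h^{-p})$ cubes $Q$ of diameter at most $h$. There are events $E_Q$ with $\mathsf P(E_Q)\le h^s$, a vector $\Phi$ of $O(h^{-p})$ functions each bounded by $C$, and deterministic vectors $y_z$ with $\|y_z\|\le C$, such that*

$$
\big|F_z-\langle y_z,\Phi\rangle-\mathbf 1_{E_Q}F_z\big|\le h^{s+p},\qquad z\in Q.\tag{9}
$$

*If $\partial_\lambda H$ depends only on $u$, then $E_Q$ does not depend on $Q$.*

*Proof.* Choose $s'\in(s,q)$ and $\eta>0$ with $(1-\eta)s'>s$, and apply Lemma 2.6 with $s'$. Let $z_Q$ be the center of $Q$ and put $E_Q=\{W_{z_Q}>h^{\eta-1}\}$. Then $\mathsf P(E_Q)\le CMh^{(1-\eta)s'}\le h^s$.

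Outside $E_Q$, the derivatives of order $r$ of $F_z$ on $Q$ are at most $C_rh^{-r}(Mh^\eta)^r$. Fix $r>(s+p)/\eta$. Let $\Phi$ list the functions

$$
\mathbf 1_{E_Q^c}\,h^{|\iota|}\,\partial_z^\iota F_{z}\big|_{z=z_Q}/\iota!\,,
$$

over all cubes $Q$ and multi-indices $|\iota|<r$. Let $y_z$ have entries $((z-z_Q)/h)^\iota$ for the cube containing $z$, and zeros elsewhere. Taylor's theorem gives (9). ∎

The exponents can be read from (9). There are $h^{-p}$ functions to balance, and a remainder supported on a set of probability $h^s$.

**1.** With $b$ equally weighted words, the sum of the functions can be balanced to within about $h^{-p/2}$, while the remainder fluctuates by $(bh^s)^{1/2}$. Equating the two leads to Theorem 2.1.

**2.** With $N$ freely weighted words, about $N$ functions can be integrated exactly, so $h=N^{-1/p}$. The remainder contributes $\min(h^s,(h^s/N)^{1/2})$. This leads to Theorem 2.2.

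Appendices A and B carry out these steps.

## 3 Examples

### 3.1 Linear model

Take $m=1$ in (7). Let $A=e^{\beta}$ with probability $\varpi\in(0,\frac12)$ and $A=e^{-\beta}$ otherwise, so that $\beta$ plays the role of the fast gain. Then

$$
\mathcal L_\Lambda=-\beta(1-2\varpi),\qquad q=\frac1\beta\log\frac{1-\varpi}{\varpi}.
$$

With $\mathcal L_\Lambda$ held fixed, $q$ can take any value in $(0,\infty)$. The Lyapunov exponent therefore does not determine the rate. By Theorems 2.2 and 2.4, worst-case rates approaching $n^{-4}$ are attainable if and only if

$$
\beta\le\frac2{3p}\log\frac{1-\varpi}{\varpi}.
$$

The fast gain must shrink in inverse proportion to the number of parameters.

The input space in (7) does not depend on $p$, so one design can be used with polynomial forcing of every degree. By Theorem 2.4(iii), there is no $\varepsilon>0$ for which such a design has $\mathcal R_n=O(n^{-1-\varepsilon})$ at every degree.

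For matrices, $q<\infty$ whenever the law of $A$ has an atom with spectral radius greater than one. At the other extreme is the least-mean-squares update $A=I-\beta\phi\phi^{\mathsf T}$, with $\beta\|\phi\|^2\le1$ and $\mathsf E[\phi\phi^{\mathsf T}]$ nonsingular. Here $\|A\|\le1$, and a product has norm less than one once its regressors span $\mathbb R^m$. Hence $q=\infty$, although for $m\ge2$ no single step is a strict contraction. Theorem 2.1 gives MSE $a_k^{2-\varepsilon}$, and Theorem 2.2 gives every polynomial rate.

### 3.2 A simulator that reads digits

In a nonlinear system, the inputs that cause a burst can depend on $z$. This accounts for the gap between the two exponents in Theorem 2.2. The following simulators are extremal, and are used to prove Theorem 2.3.

Let $N=N_1N_2\ge4$, where $N_1\ge1$ and $N_2\ge2$ are powers of two. Let $\mathbb G$ be the group of order $N_2$ that is a power of $\mathbb Z_2$. Its characters take the values $\pm1$. A *digit* is a pair $(i,x)\in\{1,\dots,N_1\}\times\mathbb G$.

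Put $L=2\lceil N^{1/p}\rceil$. Choose $N$ disjoint open cubes of side $4/L$ in $\mathsf Z$, with centers $o_{i,x}$. A sequence of digits defines the parameter

$$
z=\sum_{j\ge1}L^{1-j}o_{i_j,x_j}\in\mathsf Z .
$$

The state is $(v,w)\in\mathbb R^p\times\mathbb R$. Let $\psi$ be a smooth cutoff that equals one on $[-1,1]^{p+1}$ and is supported in $(-2,2)^{p+1}$. The output is $c=\psi(0,w)w$.

Fix $\varpi\in(0,\frac12]$. With probability $1-\varpi$ the input is a *reset*, and $H=(z,1)$. Otherwise it is a pair $(i,\chi)$ with independent components. The label $i$ is uniform. The character $\chi$ is drawn from the equal mixture of the uniform law and the point mass at the trivial character. In this case

$$
H=\sum_{x\in\mathbb G}\psi\big(L(v-o_{i,x}),w\big)\,\big(L(v-o_{i,x}),\ \chi(x)w\big).\tag{10}
$$

Each such input guesses the label of the leading digit of $v$. A correct guess removes the digit and multiplies $w$ by a sign. A wrong guess sets $w=0$ until the next reset. So $t$ steps after a reset, the inputs $(i'_j,\chi_j)$ give the output $\prod_{j\le t}\mathbf 1\{i'_j=i_j\}\chi_j(x_j)$. Before the first reset the output is zero. Consequently

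$$
\bar c(z)=(1-\varpi)\sum_{t\ge0}\Big(\frac{\varpi}{N_1}\Big)^t\prod_{j\le t}\mu(x_j),\qquad\mu(x)=\tfrac12+\tfrac12\mathbf 1\{x=0\}.\tag{11}
$$

Assumption (A1) is clear, and (A2) holds because a reset has zero Jacobian. From any state, the Jacobian is nonzero with probability at most $\varpi/N_1$, and its norm is at most $C_pN^{1/p}$. Hence $q\ge q_0$ if

$$
N_1\le N^{q_0/p},\qquad\varpi=\frac{N_1}{C_0N^{q_0/p}},\qquad C_0=2+C_p^{q_0}.\tag{12}
$$

## 4 Conclusions

Under (A1)–(A3), a negative Lyapunov exponent is enough for deterministic probing with suitable gains to beat the Monte Carlo rate and converge to the root of the stochastic model. The size of the improvement is determined by $q/p$. When $q$ is finite, the improvement that can be guaranteed vanishes as the number of parameters grows.

Several questions remain.

△ The upper bound for the standard gain is proved only for $q>1$. Does it hold for $0<q\le1$?

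△ The designs rely on integrals over the input space. Can comparable signals be computed cheaply?

△ The lower bounds exclude feedback. What are the optimal rates if $\xi_k$ may depend on $\Lambda_{k-1}$ through a rule with little memory?

# Appendix

## A Balanced Probing

We use Carathéodory's theorem in the following form. The integrals of $J$ bounded measurable functions under a probability measure are matched by some probability measure on at most $J+1$ points.

**Lemma A.1.** *Let $(X_i,\nu_i)$, $1\le i\le b$, be probability spaces, and let $\Phi_i:X_i\to\mathbb R^J$ satisfy $\|\Phi_i\|\le1$. A* test *is a sequence $\phi_i=\langle y,\Phi_i\rangle+r_i$ with*

$$
\|y\|\le1,\qquad|r_i|\le1,\qquad\sum_i\nu_i(r_i^2)\le1 .
$$

*Given $N\ge1$ tests, there are points $x_i\in X_i$ such that, for each test and each $k\le b$,*

$$
\Big|\sum_{i\le k}[\phi_i(x_i)-\nu_i(\phi_i)]\Big|\le C\log(2b(J+N)).
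$$

*The constant $C$ is absolute.*

*Proof.* By Carathéodory's theorem, applied to $\Phi_i$, $r_i$ and $r_i^2$, we may assume that each $\nu_i$ has at most $J+2N+1$ atoms. After centering and halving we may also assume that $\nu_i(\Phi_i)=0$ and $\nu_i(r_i)=0$.

Fix $K\ge2$, and write $\Sigma_k=\sum_{i\le k}\Phi_i(x_i)$. Choose the points in order. If $|\langle\Sigma_{i-1},\Phi_i(x)\rangle|>K$ for some atom $x$ of $\nu_i$, stop. Otherwise draw $x_i$ from the probability measure

$$
\big(1-\langle\Sigma_{i-1},\Phi_i(x)\rangle/K\big)\,\nu_i(dx)\ \le\ 2\nu_i(dx).
$$

Let $\mathcal A_k$ be the event that $x_1,\dots,x_k$ have been drawn.

Fix a centered test, an index $k$ and $\tau=\pm1/12$. Define deterministic vectors backward in time by

$$
y_k=\tau y,\qquad\zeta_i=\langle y_i,\Phi_i\rangle+\tau r_i,\qquad y_{i-1}=y_i-\nu_i(\zeta_i\Phi_i)/K .
$$

We have $2\zeta_i(\zeta_i-\tau r_i)\ge\zeta_i^2-\tau^2r_i^2$ and $\|\nu_i(\zeta_i\Phi_i)\|^2\le\nu_i(\zeta_i^2)$. Therefore

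$$
\|y_{i-1}\|^2\le\|y_i\|^2-\frac{\nu_i(\zeta_i^2)}{2K}+\frac{\tau^2\nu_i(r_i^2)}K .
$$

Summing gives $\|y_i\|^2\le\tau^2(1+1/K)$, so that $|\zeta_i|\le1$. It also gives $\sum_i\nu_i(\zeta_i^2)\le2\tau^2(K+1)\le3\tau^2K$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, on $\mathcal A_i$ we have

$$
\mathsf E\big[e^{\zeta_i(x_i)}\mid x_1,\dots,x_{i-1}\big]\le\exp\big(\langle y_{i-1}-y_i,\Sigma_{i-1}\rangle+2\nu_i(\zeta_i^2)\big).
$$

Thus the expectation of $\mathbf 1_{\mathcal A_i}\exp(\langle y_i,\Sigma_i\rangle+\tau\sum_{j\le i}r_j(x_j))$ grows by a factor of at most $e^{2\nu_i(\zeta_i^2)}$ at step $i$. At $i=k$ it is at most $e^{6\tau^2K}$. Markov's inequality gives

$$
\Pr\Big(\mathcal A_k,\ \Big|\sum_{i\le k}\phi_i(x_i)\Big|>K\Big)\le2e^{-K/24}.
$$

Apply this to the given tests. Apply it also to the tests with $r=0$ and $y=\Phi_{k+1}(x)$, where $x$ is an atom of $\nu_{k+1}$. The probability that the construction stops, or that some partial sum exceeds $K$, is at most $2b(J+3N+1)e^{-K/24}$. This is less than one when $K=C\log(2b(J+N))$. ∎

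The functions $F_z$ depend on two consecutive words. The next lemma handles the overlap.

**Lemma A.2.** *Let $(X,\nu)$ be a probability space, let $\mathsf P=\nu\otimes\nu$, and let $b\ge2$ be even. Let $\Phi:X^2\to\mathbb R^J$ satisfy $\|\Phi\|\le1$. Consider $N\ge1$ functions $\phi=\langle y,\Phi\rangle+r$ with $\|y\|\le1$, $|r|\le1$ and $b\,\mathsf P(r^2)\le1$. There are $x_0,\dots,x_b\in X$ such that, for each $\phi$ and each $k\le b$,*

$$
\Big|\sum_{i=1}^k[\phi(x_{i-1},x_i)-\mathsf P(\phi)]\Big|\le C\ell^2,\qquad\ell=\log(2b(J+N)).
$$

*Proof.* For $f$ on $X^2$ put $f'(x)=\frac12\int[f(x,x')+f(x',x)]\,\nu(dx')$. Choose $x_0,x_2,\dots,x_b$ by Lemma A.1, with features $\Phi'$ and tests $\phi'$ and $(r^2)'$. These tests are admissible by Jensen's inequality. In particular $\sum_i(r^2)'(x_{2i})\le C\ell$.

With the even points fixed, put $f_i(x)=\frac12[f(x_{2i-2},x)+f(x,x_{2i})]$. Then

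$$
\Big|\sum_{i=1}^k\nu(f_i)-\sum_{i=0}^kf'(x_{2i})\Big|\le\sup|f| .
$$

Taking $f=r^2$ shows that $\sum_i\nu(r_i^2)\le C\ell$. Choose the odd points by Lemma A.1, with features $\Phi_i$ and tests $\phi_i/\sqrt{C\ell}$. The two choices give

$$
\sum_{j=1}^{2k}\phi(x_{j-1},x_j)=2\sum_{i=1}^k\phi_i(x_{2i-1})=2\sum_{i=0}^k\phi'(x_{2i})+O(\ell^2)=2k\,\mathsf P(\phi)+O(\ell^2).
$$

A sum of odd length has one more bounded term. ∎

For general gains we need the partial coloring theorem of Lovett and Meka [21]. Let $v_1,\dots,v_l\in\mathbb R^k$ and $t_1,\dots,t_l\ge0$ satisfy $\sum_je^{-t_j^2/16}\le k/16$. Then there is $x\in[-1,1]^k$, with at least $k/2$ coordinates equal to $\pm1$, such that $|\langle x,v_j\rangle|\le t_j\|v_j\|$ for all $j$. The statement in [21] has coordinates arbitrarily close to $\pm1$, and this form follows by compactness.

**Lemma A.3.** *Let $\mathsf P$ be a probability measure, and let $\mathcal V$ be a set of at most $N$ bounded functions that includes the constant $1$. Let $\mathcal F$ be a finite set of functions. Suppose each $f\in\mathcal F$ satisfies $|f|\le\mathbf 1_E$ for some $\mathbf 1_E\in\mathcal V$ with $\mathsf P(E)\le\varepsilon$. Then there is a probability measure $\widehat{\mathsf P}$ on at most $64N$ points that agrees with $\mathsf P$ on $\mathcal V$ and satisfies*

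$$
|\widehat{\mathsf P}(f)-\mathsf P(f)|\le C\min\Big(\varepsilon,\sqrt{\varepsilon\log(2|\mathcal F|)/N}\Big),\qquad f\in\mathcal F .
$$

*Proof.* Start with a finitely supported probability measure that agrees with $\mathsf P$ on $\mathcal V\cup\mathcal F$. Suppose the current measure has $k>64N$ atoms $\omega_i$, with weights $w_i$. At least $k/2$ of them have $w_i\le2/k$.

On these light atoms, apply the partial coloring theorem to the vectors $(w_if(\omega_i))_i$. Use threshold $0$ for $f\in\mathcal V$ and threshold $4\sqrt{\log(2|\mathcal F|)}$ for $f\in\mathcal F$. The hypothesis holds because $N+1\le k/32$. Replace $w_i$ by $w_i(1\pm x_i)$, with the common sign chosen so that at least $k/8$ weights vanish.

The weights remain nonnegative, and integrals of functions in $\mathcal V$ are unchanged. For $f\in\mathcal F$, the sum of $w_i^2f(\omega_i)^2$ over light atoms is at most $2\varepsilon/k$, because the mass of $E$ has been preserved. So the integral of $f$ changes by at most $C\sqrt{\varepsilon\log(2|\mathcal F|)/k}$.

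Repeat until at most $64N$ atoms remain. The changes sum as a geometric series, which gives the second bound. The first follows from $\widehat{\mathsf P}(E)=\mathsf P(E)\le\varepsilon$. ∎

## B Estimation Error Bounds

**Proposition B.1.** *Fix $1<s<q$. Let $b$ be large and even, let $\log^2b\le M\le2\log^2b$, and put $D=b^{p/(2(p+s))}$. Let $\mathsf Z_b$ be a $1/b$-net of $\mathsf Z$ with $O(b^p)$ points. There are good words $x_0,\dots,x_b$ such that*

$$
\Big|\sum_{i=1}^k[F_z(x_{i-1},x_i)-\bar c(z)]\Big|\le CMD,\tag{13}
$$

$$
\sum_{i=1}^b\min\big(1,hW_z(x_{i-1},x_i)\big)\le C(Mhb+M^2),\tag{14}
$$

*for all $z\in\mathsf Z_b$, all $k\le b$, and all $h=2^j/b\le1$ with $j\ge0$ an integer.*

*Proof.* Apply Proposition 2.7 at the scale $b^{-1/(p+s)}$. It gives $F_z=\langle y_z,\Phi\rangle+r_z$ with

$$
\|\Phi\|\le CD,\qquad|r_z|\le C,\qquad b\,\mathsf P(r_z^2)\le CD^2 .
$$

After $\Phi$ is normalized, the functions $F_z/(CD)$ are admissible in Lemma A.2.

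Since $s>1$, we have $\mathsf P(W_z)\le CM$. So $r=\min(1,hW_z)$ satisfies $b\,\mathsf P(r^2)\le b\,\mathsf P(r)\le CMhb$, and $r/\sqrt{CMhb}$ is admissible with $y=0$.

The number of functions and features is polynomial in $b$, so the bound in Lemma A.2 is at most $CM$. Together with (8), this gives (13). It also bounds the sum in (14) by $CMhb+CM\sqrt{Mhb}$, which implies (14). ∎

*Proof of Theorem 2.1.* We may assume $\alpha>0$. Choose $s\in(1,q)$ with $\alpha<1+s/(p+s)$, and put $\gamma=\alpha/2$. Then $\gamma<1-p/(2(p+s))$.

**The signal.** Use arbitrary fixed inputs up to a large time, and then concatenate *segments*. The segment that follows time $k$ has

$$
a=a_k,\qquad M=\lceil\log^2(1/a)\rceil,\qquad b=2\lfloor1/(aM^3)\rfloor,
$$

and consists of the words $x_0,\dots,x_b$ of Proposition B.1. Its length is $T=(b+1)M$, and the sum of its gains is $\tau\asymp aT\asymp M^{-2}$. Note that $T/k=O(\tau k^{\rho-1})=o(\tau)$.

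**A priori bounds.** By (5), $g-\bar g$ is bounded. Then (6) shows that $\theta_k$ is bounded, uniformly over problems. Hence $\theta$ moves by $O(\tau)$ during a segment, and eventually the parameters vary by less than $h_0$ within each word.

From then on, Lemma 2.5 gives $\|\Lambda'\|\le e^{-3\delta M}\|\Lambda\|+e^{\delta M}$ for the states $\Lambda,\Lambda'$ at consecutive word boundaries. Since $M$ is nondecreasing, the forgetting property applies after a time that does not depend on the problem.

**One segment.** Let $\theta$ be the slow variable at the start of a late segment, and put $e=\|\theta-\theta^*\|$. Let $\Delta$ be the largest displacement from $\theta$ during the segment. Choose $z\in\mathsf Z_b$ within $1/b$ of $\sigma(\theta)$. Let $h$ be the smallest number $2^j/b$ that is at least $B\Delta+1/b$. All parameters used in the segment lie within $h$ of $z$.

Write $c_j=c(\sigma(\theta_{j-1}),\Lambda_j)$ for the actual outputs. During the word $x_i$ with $i\ge1$, they differ from the outputs that define $F_z(x_{i-1},x_i)$ by at most

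$$
Ce^{-\delta M}+C\min\big(1,hW_z(x_{i-1},x_i)\big).
$$

This follows from the forgetting property, Lemma 2.6(i) and the boundedness of $c$. The same lemma and (8) give $\|\bar c(z)-\bar c(\sigma(\theta))\|\le CM/b$.

The first word and an incomplete last word contribute $O(M)$ to any partial sum. So (13) and (14) imply that every initial partial sum in the segment satisfies

$$
\Big\|\sum_j[c_j-\bar c(\sigma(\theta))]\Big\|\le C(M^2D+M^2hb+M^3)\le C(M^2D+MT\Delta).\tag{15}
$$

By (5) and (A3),

$$
g(\theta_{j-1},\Lambda_j)=\bar g(\theta)+G(\theta)[c_j-\bar c(\sigma(\theta))]+O(\Delta).
$$

Let $\tau_l$ be the sum of the gains in the segment up to time $l$. The gains decrease, so (15) and summation by parts give

$$
\|\theta_l-\theta-\tau_l\,\bar g(\theta)\|\le C(aM^2D+\tau M\Delta).\tag{16}
$$

Since $\tau M\to0$, maximizing over $l$ yields $\Delta\le C(\tau e+aM^2D)$. Substitute this into (16) and use (6). The error $e^+$ at the end of the segment satisfies

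$$
e^+\le\Big(1-\frac\tau{2B}+C\tau^2M\Big)e+CaM^2D\le\Big(1-\frac\tau{4B}\Big)e+CaM^2D .
$$

**Induction.** By the choice of $\gamma$ we have $aM^2D=o(\tau a^\gamma)$. Over one segment, $a^\gamma$ decreases by a factor $1-O(T/k)=1-o(\tau)$. So, beyond a fixed time and for any $K\ge1$, the bound $e\le Ka^\gamma$ passes from one segment to the next. The a priori bound supplies one $K$ for all problems, and the bound on $\Delta$ covers intermediate times. Hence $\|\theta_k-\theta^*\|\le Ca_k^\gamma$ for all $k$. ∎

*Proof of Theorem 2.2.* Fix $0<s<q$. For large $n$ put

$$
N=\lfloor n/\log^5n\rfloor,\qquad M=\lceil\log^2N\rceil,\qquad h=N^{-1/p},
$$

and apply Proposition 2.7. By (A1), $F_z$ is $e^{CM}$-Lipschitz in $z$. So there is a net of $e^{O(M)}$ points in $\mathsf Z$ that determines every $F_z$ to within $e^{-M}$.

Apply Lemma A.3 with $\mathcal V$ consisting of $1$, the entries of $\Phi$ and the indicators $\mathbf 1_{E_Q}$. Let $\mathcal F$ consist of the functions $\mathbf 1_{E_Q}F_z/C$, for $z\in Q$ in the net. By (8) and (9), the resulting measure $\widehat{\mathsf P}$ has $O(N)$ atoms and satisfies

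$$
\varepsilon_N:=\sup_z\|\widehat{\mathsf P}(F_z)-\bar c(z)\|\le C\min\big(N^{-s/p},\ \sqrt M\,N^{-(1+s/p)/2}\big).
$$

If $\partial_\lambda H$ depends only on $u$, then $E_Q=E$ for all $Q$. Apply Lemma A.3 separately to $\mathsf P(\cdot\mid E)$ and $\mathsf P(\cdot\mid E^c)$, omitting a null event, and mix the results with their original probabilities. The functions in $\mathcal F$ vanish on $E^c$. On $E$ the error is $O(\sqrt{M/N})$, and it is multiplied by $\mathsf P(E)\le N^{-s/p}$. In this case $\varepsilon_N\le C\sqrt M\,N^{-1/2-s/p}$.

A *pass* feeds the atoms of $\widehat{\mathsf P}$ to the fast recursion one after another, with $\theta$ held fixed. Each of the last $M$ updates of the atom $\omega$ receives the gain $B^{-3}\widehat{\mathsf P}(\{\omega\})/M$. All updates are added to $\theta$ at the end of the pass. This has the form (2) with nonnegative gains.

By the forgetting property, one pass maps $\theta$ to

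$$
\theta+B^{-3}\bar g(\theta)+O(\varepsilon_N+e^{-\delta M}).
$$

Make $M$ passes and then leave $\theta$ unchanged. This uses $O(NM^2)\le n$ steps. By (6), the final error is at most $C(\varepsilon_N+e^{-M/C})$. Taking $s$ close enough to $q$, or large enough if $q=\infty$, proves both assertions. ∎

## C Lower Bounds

For $z\in\mathsf Z$, let $\mathcal P_z$ be the problem with $\sigma\equiv z$ and $g(\theta,\lambda)=c(z,\lambda)-\theta$. Its root is $\theta^*=\bar c(z)$. For the simulator (7), and for the simulators of Section 3.2 with $z$ given by a digit sequence, it satisfies (A3) with $B=1$.

Write $c_j=c(z,\Lambda^z_j)$. Induction in (2) shows that

$$
\theta_n=\sum_{j\le n}w_jc_j,\tag{17}
$$

where the weights depend only on the gains. For the standard gain we need more information about the weights. Below, $\|\cdot\|_2$ is the root mean square over the randomness of the design.

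**Lemma C.1.** *Consider $\mathcal P_z$ with the standard gain, and let $0<\gamma<1$.*

*(i) Suppose $\|\theta_k-\theta^*\|_2\le Ka_k^\gamma$ for all $k\ge1$. Then the mean of $c_j$ over the $n$ times following $\lceil n^{1/\rho}\rceil$ is within $CKn^{-\gamma}$ of $\theta^*$ in $\|\cdot\|_2$.*

*(ii) Suppose $\|\theta^{\rm PR}_n-\theta^*\|_2\le Kn^{-\gamma}$ for all $n\ge1$. Let $\varphi\ge0$ be a fixed nonzero smooth function with compact support in $(0,\infty)$. For large $n$, the mean of $c_j$ with weights proportional to $\varphi(j/n)$ is within $CKn^{-\gamma}$ of $\theta^*$ in $\|\cdot\|_2$.*

*Proof.* With $e_j=\theta_j-\theta^*$, the recursion gives

$$
c_j-\theta^*=e_{j-1}+j^\rho(e_j-e_{j-1}).
$$

In (i), $j^\rho$ is increasing and of order $n$ on the window. Summation by parts writes $\sum_j(c_j-\theta^*)$ as a combination of the $e_j$ whose coefficients have total size $O(n)$. Each of these errors has norm at most $CKn^{-\gamma}$, which proves (i).

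In (ii), put $U_n=\sum_{j=1}^ne_j$. Iterating the bound on $U_n-U_{\lfloor\kappa n\rfloor}$ gives $\|U_n\|_2\le CKn^{1-\gamma}$. With $\varphi_j=\varphi(j/n)$,

$$
\sum_j\varphi_j(c_j-\theta^*)=\sum_je_j\big[\varphi_{j+1}+\varphi_jj^\rho-\varphi_{j+1}(j+1)^\rho\big].
$$

The sequence in brackets is supported on $j=O(n)$ and has total variation $O(1+n^{\rho-1})$. A second summation by parts bounds the sum by $CKn^{1-\gamma}$. Dividing by $\sum_j\varphi_j\asymp n$ completes the proof. ∎

*Proof of Theorem 2.3.* Use the simulator of Section 3.2 with (12). The number $N$ will be taken large.

Fix the first $t_0$ digits of $z$. Let the next $t\ge1$ digits $(\mathbf i,\mathbf x)$ vary, and set all later digits to $(1,0)$. For each $\mathbf i$, expand functions of $\mathbf x\in\mathbb G^t$ in characters. Call a character *full* if all of its $t$ components are nontrivial. There are at least $(N/2)^t$ pairs consisting of a label string $\mathbf i$ and a full character.

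Every nontrivial Fourier coefficient of $\mu$ equals $1/(2N_2)$. By (11), the coefficient of $\bar c$ at each such pair is therefore

$$
K_0\big(\varpi/(2N)\big)^t,\tag{18}
$$

where $K_0>0$ depends on the fixed digits but not on $t$.

Each output $c_j$ has a nonzero coefficient at no more than one pair, and that coefficient is $\pm1$. Indeed, if fewer than $t_0+t$ steps have passed since the last reset, then $c_j$ does not depend on the last varying digit. Otherwise it vanishes for all but at most one $\mathbf i$, and for that $\mathbf i$ it is a character up to sign.

*General gains.* Let $N_1$ be the largest power of two not exceeding $\min(N^{q_0/p},N/2)$. Take the least $t$ with $(N/2)^t\ge2n$. By (17), $\theta_n$ has coefficient zero at no fewer than $\frac12(N/2)^t$ pairs. Parseval's identity shows that the average of $|\theta_n-\bar c|^2$ over $(\mathbf i,\mathbf x)$ is at least

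$$
N_1^{-t}\cdot\tfrac12(N/2)^t\cdot K_0^2\Big(\frac\varpi{2N}\Big)^{2t}\ge K_1n^{-\alpha_N},\qquad
\alpha_N=\frac{\log(8NN_1/\varpi^2)}{\log(N/2)},
$$

with $K_1>0$ independent of $n$. By (12), $\alpha_N\to\max(1+q_0/p,\,2q_0/p)$ as $N\to\infty$.

*Standard gain.* We may assume $\alpha<2$. Take $N_1=1$, and consider the sample mean in Lemma C.1(i). Its coefficients at full characters lie in $n^{-1}\mathbb Z$. For large $n$, take the least $t$ for which (18) is at most $1/(2n)$. Each of these coefficients then has error at least (18). By Parseval's identity, the average squared error of the sample mean is at least

$$
(N/2)^tK_0^2\Big(\frac\varpi{2N}\Big)^{2t}\ge K_1n^{-\alpha_N},\qquad
\alpha_N=2-\frac{\log(N/2)}{\log(2N/\varpi)} .
$$

Now $\alpha_N\to1+q_0/(p+q_0)$.

*A fixed problem.* In either case choose $N$ and $\alpha'$ with $\alpha_N<\alpha'<\alpha$. The bounds above hold for every realization of the design, and hence in expectation. By Fatou's lemma, the expected squared error at stage $n$ is lower semicontinuous on the compact space of digit sequences.

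For each $n_0$, consider the digit sequences at which this error exceeds $n^{-\alpha'}$ for some $n\ge n_0$. They form an open set. It is dense because the initial digits were arbitrary. By Baire's theorem, some $z$ has error greater than $n^{-\alpha'}$ infinitely often. This proves (ii). It also proves (i), by Lemma C.1(i) with $\gamma=\alpha/2$. ∎

We turn to the simulator (7). For any inputs, $c_j=e^{\mathrm i\langle z,y_j\rangle}$, where $y_j\in\mathbb R^p$ does not depend on $z$. Reversing time gives $\bar c(z)=\mathsf E\,e^{\mathrm i\langle z,Y\rangle}$, where

$$
Y=\sum_{j\ge0}\langle\mathsf e',\Pi_j\mathsf e\rangle\,Z(v_j),\qquad\Pi_j=A_1\cdots A_j,\qquad Z(v)=(v,\dots,v^p),
$$

and all $A_j,v_j$ are independent. For $s<q$ the moments $\mathsf E\|\Pi_j\|^s$ decay geometrically, so $\mathsf E\|Y\|^s<\infty$.

**Lemma C.2.** *Under the assumptions of Theorem 2.4, the vectors $\mathsf e,\mathsf e'$ can be chosen with the following property. For each $\eta>0$ there are arbitrarily large $R$ and sets $\mathsf G\subset[0,1]^p$ of $J\asymp R^p$ points such that*

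$$
\mathsf T:=[\bar c(z-z')]_{z,z'\in\mathsf G}\succeq R^{-q-\eta}I .
$$

*Proof.* Put $\Pi^*=\sup_j\|\Pi_j\|$. We have $\|\Pi_j\|\to0$ in probability. If $\mathsf E(\Pi^*)^s$ were finite for some $s>q$, dominated convergence would give $\mathsf E\|\Pi_j\|^s\to0$, and hence $\mathcal L(s)<0$. This contradicts (4). Therefore

$$
\limsup_{R\to\infty}\frac{\log\Pr(\Pi^*>R)}{\log R}\ge-q .
$$

Norms grow by at most a constant factor per step. So the last $pm^2$ products up to the first crossing of a high level all have norm comparable to that level. For at least $p$ of them, the entry of largest modulus is in the same position.

There are finitely many positions. Hence we can choose $\mathsf e,\mathsf e'$ and a constant $C_2$ such that the events

$$
\mathcal E_R=\{R\le|\langle\mathsf e',\Pi_j\mathsf e\rangle|\le C_2R\text{ for at least }p\text{ indices }j\}
$$

satisfy $\limsup_R\log\Pr(\mathcal E_R)/\log R\ge-q$.

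On $\mathcal E_R$, condition on the matrices and on all $v_j$ except those at the first $p$ such indices. After relabeling, $Y$ is a constant plus $R\sum_{i=1}^pb_iZ(v_i)$, with $1\le|b_i|\le C_2$. The Jacobian determinant of $v\mapsto\sum_ib_iZ(v_i)$ has modulus

$$
p!\prod_i|b_i|\prod_{i<i'}|v_i-v_{i'}| .
$$

Apply the inverse function theorem at a fixed interior point with distinct coordinates. Its constants are uniform over the compact set of possible $b$. It follows that the conditional law of $Y$ dominates a fixed positive multiple of the uniform law on some cube of side $r_0R$, where $r_0>0$ is fixed.

Let $\mathsf G=\frac{2\pi}{r_0R}\mathbb Z^p\cap[0,1]^p$. The functions $e^{\mathrm i\langle z,y\rangle}$, $z\in\mathsf G$, are orthonormal on every such cube. The rest of the law of $Y$ contributes a positive semidefinite matrix to $\mathsf T$. Thus $\mathsf T\succeq C^{-1}\Pr(\mathcal E_R)I$, and the lemma follows. ∎

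*Proof of Theorem 2.4.* Take $R$ and $\mathsf T$ from Lemma C.2. For any $J\times J$ matrix $\widehat{\mathsf T}$, evaluate $\mathsf T-\widehat{\mathsf T}$ on an orthonormal basis of the kernel of $\widehat{\mathsf T}$. In Frobenius norm this gives

$$
\|\mathsf T-\widehat{\mathsf T}\|_F^2\ge R^{-2q-2\eta}(J-\operatorname{rank}\widehat{\mathsf T}).
$$

Consequently, if $\widehat{\mathsf T}$ is random with expected rank at most $J/2$, then

$$
J^{-2}\,\mathsf E\|\mathsf T-\widehat{\mathsf T}\|_F^2\ge C^{-1}R^{-2q-p-2\eta}.\tag{19}
$$

*Part (iii).* Let $n=\lfloor J/2\rfloor$, and let $\widehat{\mathsf T}_{z,z'}$ be the value of $\theta_n$ on the problem $\mathcal P_{z-z'}$. By (17),

$$
\widehat{\mathsf T}_{z,z'}=\sum_jw_j\,e^{\mathrm i\langle z,y_j\rangle}e^{-\mathrm i\langle z',y_j\rangle},\tag{20}
$$

so the rank is at most $n$. Then (19) gives $\mathcal R_n\ge C^{-1}n^{-1-(2q+2\eta)/p}$ for infinitely many $n$. Since $\eta$ is arbitrary, (iii) follows.

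*Parts (i) and (ii).* Suppose one of them fails for some $\alpha>1+q/(p+q)$. We may assume $\alpha<2$. Put $\gamma=\alpha/2$, so that $\gamma>q/(p+q)$.

For each large $n$, Lemma C.1 provides probability weights $w,w'$ with two properties:

- Both weighted means of the $c_j$ are within $Cn^{-\gamma}$ of $\bar c(z)$ in $\|\cdot\|_2$, uniformly in $z$.
- We have $w'_j\ge1/(Cn)$ whenever $w_j>0$.

In case (i), take $w=w'$ uniform on the window. In case (ii), use two functions $\varphi$, the second equal to one on the support of the first.

Let $R_1=n^{1/(p+q)}$. We first show that few of the $y_j$ with $w_j>0$ lie outside $[-R_1,R_1]^p$. Fix an integer $l>q/2$ and put

$$
\Psi(y)=\sum_{i=1}^p\int_0^1\sin^{2l}\big(t\,y^{(i)}/R_1\big)\,dt,
$$

where $y^{(i)}$ are the coordinates of $y$. This function is nonnegative, and it is at least $1/C$ outside the cube. It is at most $p(\|y\|/R_1)^s$ for $0<s<q$.

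For large $n$, $\Psi$ is a superposition of the functions $e^{\mathrm i\langle z,y\rangle}$ with $z\in\mathsf Z$, of total absolute weight at most $p$. Using the weights $w'$, the expected number of points outside the cube is therefore at most

$$
Cn\,\mathsf E\sum_jw'_j\Psi(y_j)\le Cn\big(\mathsf E\Psi(Y)+Cn^{-\gamma}\big)\le CR_1^{\,p+q-s}.
$$

For a point $y_j$ inside the cube, write $y_j=y^0+y^1$ with $y^0\in\mathbb Z^p$ and $\|y^1\|_\infty\le1$. For $z\in\mathsf G$, replace $e^{\mathrm i\langle z,y^1\rangle}$ by its Taylor polynomial of degree less than $r=\lceil\log n\rceil$. The error is at most $p^r/r!\le n^{-2}$. The resulting vectors, indexed by $z\in\mathsf G$, all lie in one space of dimension at most $CR_1^pr^p$.

Form the matrix (20) with the weights $w$, and make this replacement in the first factor. Take $s$ close to $q$. For large $n$, the resulting matrix $\widehat{\mathsf T}$ has expected rank at most $R_1^{p+\eta}$, and

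$$
J^{-2}\,\mathsf E\|\mathsf T-\widehat{\mathsf T}\|_F^2\le Cn^{-\alpha}.
$$

Choose $n=\lfloor R^{(p+q)/(1+2\eta)}\rfloor$. Then $R_1^{p+\eta}=o(R^p)$, so (19) applies. Letting $R\to\infty$ through the values in Lemma C.2 gives

$$
\alpha\le\frac{(2q+p+2\eta)(1+2\eta)}{p+q}.
$$

As $\eta\to0$ the right side tends to $1+q/(p+q)$, a contradiction. ∎
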